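\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newenvironment{pf}{\par{\it Proof:}}{\hfill$\Box$\par\medskip}
\newcommand{\F}{\mathbb{F}_{2}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The encoding failure exponent of\\ random binary linear codes above $R_{\max}(D)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Tridenski and Zamir \cite{TZ} found the exponent of encoding failure for an i.i.d.\ random codebook. It becomes $+\infty$ above a rate $R_{\max}(D)$, where failure is doubly exponentially unlikely. This step \cite[Lemma~19]{TZ} uses the mutual independence of all the codewords, which a random linear code, made of $O(n^{2})$ random bits, does not have. We ask what replaces $+\infty$ for linear codes.

For a binary reproduction alphabet, we show that the failure probability, unless it is zero, equals $2^{-n^{2}E+o(n^{2})}$. We find $E$ exactly, both for a uniformly random coset and for an i.i.d.\ generator matrix. We also count, up to a factor $2^{o(n^{2})}$, the binary linear codes of a given rate whose covering radius, or average Hamming distortion, exceeds a given level. They turn out to be as numerous as shorter codes padded with zeros. The work lies in showing that no other kind of bad code is more common, and it uses the polynomial Freiman--Ruzsa theorem \cite{GGMT}. The source/channel duality of \cite{TZ} then gives a bound, not always tight, on correct decoding with a threshold.

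Logarithms are to base $2$. The source is memoryless, with a finite alphabet ${\cal X}$ and $P(x)>0$ for all $x$. The reproduction alphabet is $\F$, and $Q$ is uniform on it. The distortion measure $d(x,\hat{x})$ is real and additive, and we assume throughout that
\[
\underline{d} \;\triangleq\; \max_{x}\min_{\hat{x}} d(x,\hat{x}) \;\;<\;\; \bar{d} \;\triangleq\; \max_{x,\,\hat{x}} d(x,\hat{x}).
\]
A codebook is a coset $C+{\bf b}$ of a linear code $C\subseteq\F^{n}$, with ${\bf b}$ uniform. The code, the shift and the source word ${\bf X}$ are independent, and
\[
P_{f} \;\triangleq\; \Pr\Big\{\min_{{\bf c}\,\in\, C} d({\bf X},\,{\bf c}+{\bf b}) \,>\, nD\Big\}.
\]
Unless stated otherwise, $0<R<1$ and $k=\lceil nR\rceil$. As in \cite{ZR,TZ},
\[
R(T,Q,D) \triangleq \min_{W:\; d(T\circ W)\,\leq\, D} D(T\circ W\,\|\,T\times Q), \qquad R_{\max}(D)\triangleq\max_{T}R(T,Q,D),
\]
and the last maximum is attained by a point mass. Let $H$ be the binary entropy function, and define $\delta(r)\in[0,\frac{1}{2}]$ by $H(\delta(r))=1-r$. Put
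\[
\varphi(\rho) \triangleq \max_{x}\Big\{\tfrac{1+\rho}{2}\min_{\hat{x}}d(x,\hat{x})+\tfrac{1-\rho}{2}\max_{\hat{x}}d(x,\hat{x})\Big\},
\qquad \Delta(r)\triangleq\varphi\big(1-2\delta(r)\big).
\]
The function $\Delta$ is continuous and convex on $[0,1]$, and it inverts $R_{\max}$:
\begin{equation}\label{eqInverse}
\Delta(r)\leq D \quad\Longleftrightarrow\quad R_{\max}(D)\leq r .
\end{equation}
The exponents are written with the help of the continuous function
\[
\Phi(r,\lambda)\;\triangleq\;\lambda\,\Delta(r/\lambda)+(1-\lambda)\,\bar{d}, \qquad 0\leq r\leq\lambda\leq 1, \qquad \Phi(0,0)\triangleq\bar{d}.
\]
It decreases strictly in $\lambda$. Indeed, $\bar{d}-\Phi=\lambda[\bar{d}-\Delta(0)]+\lambda[\Delta(0)-\Delta(r/\lambda)]$, where $\Delta(0)\leq(\underline{d}+\bar{d})/2<\bar{d}$, and the second term is nondecreasing by convexity.

\tableofcontents

\section{\bf Encoding failure exponent (for random cosets)}

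\begin{thm}\label{thmMain}
{\em Let $C$ be uniform among the $k$-dimensional subspaces of $\F^{n}$. For $\Delta(R)\leq D<R\underline{d}+(1-R)\bar{d}$,}
\[
\lim_{n\rightarrow\infty}\Big\{-\frac{1}{n^{2}}\log P_{f}\Big\}\;=\;E_{\rm lin}(R,D)\;\triangleq\;R\,\big[1-\lambda(R,D)\big],
\]
{\em where $\lambda(R,D)\in(R,1]$ is the unique solution of $\Phi(R,\lambda)=D$. For smaller $D$ the limit is zero, and for larger $D$ we have $P_{f}=0$.}
\end{thm}
By (\ref{eqInverse}), the condition $\Delta(R)\leq D$ is the same as $R\geq R_{\max}(D)$. The exponent does not depend on $P$. This result and those of the next three sections are proved in Section~\ref{SFinal}.

\section{\bf Encoding failure exponent (for random generator matrices)}

\begin{thm}\label{thmGen}
{\em Let $C$ be the row space of a $k\times n$ matrix of independent uniform bits. For $D<\bar{d}$,}
\begin{equation}\label{eqGen}
\lim_{n\rightarrow\infty}\Big\{-\frac{1}{n^{2}}\log P_{f}\Big\}\;=\;E_{\rm gen}(R,D)\;\triangleq
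\min_{\substack{0\,\leq\, r\,\leq\, R,\;\; r\,\leq\,\lambda\,\leq\,1:\\ \Phi(r,\lambda)\,\geq\, D}}\big\{(R-r)(1-r)+r(1-\lambda)\big\}.
\end{equation}
\end{thm}
The first term is the price of a drop in rank to $nr$. The second is the price of $n(1-\lambda)$ zero columns.

\section{\bf Number of codes with a large covering radius or average distortion}

The covering radius and the average distortion of $C$ are, respectively, the maximum and the mean over ${\bf z}\in\F^{n}$ of the Hamming distance from ${\bf z}$ to $C$.

\begin{thm}\label{thmCount}
{\em (a) For $\delta(R)\leq D<1-R$, the number of binary linear $[n,k]$ codes with covering radius greater than $nD$ is}
\[
2^{\,n^{2}R(\lambda-R)\,+\,o(n^{2})}, \qquad \text{\em where}\quad \lambda\,\delta(R/\lambda)+1-\lambda\,=\,D .
\]
{\em (b) For $\delta(R)\leq D<(1-R)/2$, the number with average distortion greater than $nD$ is}
\[
2^{\,n^{2}R(\lambda-R)\,+\,o(n^{2})}, \qquad \text{\em where}\quad \lambda\,\delta(R/\lambda)+\tfrac{1}{2}(1-\lambda)\,=\,D .
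\]
\end{thm}
Each equation has a unique solution in $(R,1]$; in (b) this follows from the strict convexity of $\delta$. To the stated accuracy, each count is the number of all $k$-dimensional codes of length $\lambda n$.

\section{\bf Channel correct-decoding exponent (lower bound)}

Let a uniformly chosen word of the coset in Theorem~\ref{thmMain} be sent over a discrete memoryless channel with binary input, all $P(y\,|\,x)>0$, and $P(\cdot\,|\,0)\neq P(\cdot\,|\,1)$. Let $P_{c}$ be the probability that its log-likelihood exceeds that of every other codeword by more than $nD$. Following \cite{TZ}, take $Q\circ P$ as the source and
\begin{equation}\label{eqLLR}
d\big((x,y),\hat{x}\big)\;=\;\log\frac{P(y\,|\,x)}{P(y\,|\,\hat{x})}.
\end{equation}
Then $\underline{d}=0<\bar{d}$ and $\Delta(r)=\bar{d}\,\delta(r)$.

\begin{cor}\label{corChannel}
{\em With the measure (\ref{eqLLR}) and $\delta(R)\leq D/\bar{d}<1-R$,}
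\[
\liminf_{n\rightarrow\infty}\Big\{-\frac{1}{n^{2}}\log P_{c}\Big\}\;\geq\;E_{\rm lin}(R,D).
\]
{\em If $D/\bar{d}>(1-R)/2$, the left-hand side is $+\infty$.}
\end{cor}
So the duality, which is an identity for i.i.d.\ codebooks, holds here only as an inequality.

\section{\bf Derivation of the explicit encoding failure exponent}

\begin{thm}\label{thmExplicit}
{\em For $\Delta(R)\leq D<R\underline{d}+(1-R)\bar{d}$,}
\[
E_{\rm lin}(R,D)\;=\;R\,\Bigg[1-\max_{x}\,\sup_{s\,>\,0}\;\frac{s(\bar{d}-D)-R}{\log\sum_{\hat{x}}Q(\hat{x})\,2^{\,s[\bar{d}-d(x,\hat{x})]}}\Bigg].
\]
\end{thm}
\begin{pf}
Denote the denominator by $\psi_{x}(s)$. It is positive because $\underline{d}<\bar{d}$. By \cite[Lemma~1]{TZ} for point masses,
$R_{\max}(D')=\max_{x}\sup_{s\geq0}\{s(\bar{d}-D')-\psi_{x}(s)\}$.
Use this in (\ref{eqInverse}) with $r=R/\lambda$ and $D'=\bar{d}-(\bar{d}-D)/\lambda$. For $R\leq\lambda\leq1$ it gives
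\[
\Phi(R,\lambda)\leq D\quad\Longleftrightarrow\quad s(\bar{d}-D)-R\leq\lambda\psi_{x}(s)\;\;\text{for all $x$ and $s>0$}.
\]
The left side holds exactly when $\lambda\geq\lambda(R,D)$, and $\lambda(R,D)\in(R,1]$.
\end{pf}

{\em Discussion:}
For Hamming distortion and fixed $0<D<\frac{1}{2}$, we have $R_{\max}(D)=1-H(D)$. With $a=1-\lambda$, the equation $\Phi(R,\lambda)=D$ becomes $R=(1-a)[1-H(\frac{D-a}{1-a})]$. The derivative of the right side at $a=0$ is $\log\frac{1}{2D}$. Both exponents therefore leave zero linearly at $R=R_{\max}(D)$, with slopes
\[
\frac{1-H(D)}{\log\frac{1}{2D}}\;\;\text{ for }E_{\rm lin},\qquad\qquad \min\bigg\{\frac{1-H(D)}{\log\frac{1}{2D}},\;H(D)\bigg\}\;\;\text{ for }E_{\rm gen}.
\]
Near this rate, loss of rank is cheaper than zero columns when $H(D)\log\frac{1}{D}<1$. This holds at $D=0.01$ but not at $D=0.1$.

As a numerical example, a typical code of rate $\frac{1}{2}$ has covering radius about $0.110\,n$. The value $\lambda=0.9$ corresponds to $D\approx0.183$, and a fraction $2^{-0.05\,n^{2}+o(n^{2})}$ of the codes have covering radius above this $nD$.

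\section{\bf Comparison with earlier bounds}

Cohen \cite{Cohen} showed that linear codes can meet the sphere-covering bound asymptotically. Delsarte and Piret \cite{DP} asked whether most of them do, and Blinovsky \cite{Blin} proved it; see \cite[Theorem~12.3.5]{CHLL}. Doron {\em et al.} \cite{Doron} recently sharpened his estimate of the number of codewords in every ball. These results say that the exceptional codes are rare. Theorem~\ref{thmCount} determines how rare.

Linear hashing theorems \cite{Alon,DD,JKZ,Lund} treat an arbitrary target set of a given size in place of the ball. For sets of density close to $1$, tail bounds with a quadratic exponent already appear in \cite{Alon}. For a set as small as a Hamming ball, size alone cannot give super-exponential decay: a random coset misses a fixed hyperplane, and hence each of its subsets, with probability at least $2^{-k-2}$. We know of no earlier determination of the coefficient of $n^{2}$.

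Several tools below are borrowed. Lemma~\ref{lemFlat} is the flattening argument of Bourgain and Gamburd \cite{BG}, with \cite{GGMT} as its combinatorial input. Lemma~\ref{lemColumn} is close to the approximate duality of \cite{BLR}. Passing to a regular subtree is a standard device \cite{Bourgain}. The weights in Lemma~\ref{lemCore} are truncated Riesz products, familiar from the proof of Chang's lemma \cite{TV}. The theorem of \cite{GGMT} was applied to a different coding problem in \cite{Abbe}. The steps specific to our problem are Lemmas~\ref{lemCore}--\ref{lemFamily}. Lemma~\ref{lemFamily} uses inequality (\ref{eqQuad}), a property of the uniform binary alphabet, and we make no claim for larger alphabets.

\section{\bf Upper bound on the encoding failure exponent}\label{SUpper}

Define the worst-case distortion of a code by
\[
d^{*}(C)\;\triangleq\;\frac{1}{n}\,\max_{{\bf x},\,{\bf b}}\;\min_{{\bf c}\,\in\,C}\,d({\bf x},\,{\bf c}+{\bf b}).
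\]
Every pair $({\bf x},{\bf b})$ has probability at least $(\min_{x}P(x)/2)^{n}$, so
\begin{equation}\label{eqSandwich}
2^{-O(n)}\Pr\{d^{*}(C)>D\}\;\leq\;P_{f}\;\leq\;\Pr\{d^{*}(C)>D\}.
\end{equation}
The encoder can choose the reproduction letters freely on an information set. Hence every $[n,k]$ code satisfies
\begin{equation}\label{eqInfoSet}
d^{*}(C)\;\leq\;\tfrac{k}{n}\,\underline{d}+\big(1-\tfrac{k}{n}\big)\bar{d}\;=\;\Phi\big(\tfrac{k}{n},\tfrac{k}{n}\big).
\end{equation}

\begin{thm}\label{thmUpper}
{\em Let $C$ be a uniform $[n,k]$ code, for any $k$ with $k/n\rightarrow R$. If $0<R<\lambda\leq1$ and $\Phi(R,\lambda)>D$, then}
\[
\limsup_{n\rightarrow\infty}\Big\{-\frac{1}{n^{2}}\log P_{f}\Big\}\;\leq\;R(1-\lambda).
\]
\end{thm}
\begin{pf}
We use, here and later, the standard estimate
\begin{equation}\label{eqGauss}
2^{v(m-v)}\;\leq\;\#\{v\text{-dimensional subspaces of }\F^{m}\}\;\leq\;4\cdot2^{v(m-v)}.
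\end{equation}
Let $n'=\lceil\lambda n\rceil$. A fraction at least $2^{-k(n-n')-2}$ of the codes vanish outside the first $n'$ coordinates. Fix such a code. By the sphere-covering bound, some word of length $n'$ is at Hamming distance at least $n'\delta(k/n')$ from it.

On the first $n'$ coordinates, let ${\bf x}$ repeat a letter attaining the maximum in $\Delta(k/n')$. Choose ${\bf b}$ there so that every word of the coset uses the worse reproduction letter at least $n'\delta(k/n')$ times. On the other coordinates choose $d(x_{i},b_{i})=\bar{d}$. Then $d^{*}(C)\geq\Phi(k/n,\,n'/n)>D$ for large $n$, and (\ref{eqSandwich}) applies.
\end{pf}

\section{\bf Bias of one random column}

For the lower bound we need the following two theorems, valid for nonempty $A\subseteq\F^{m}$ and $M\geq2$. Write ${\sf E}(A)$ for the number of quadruples in $A^{4}$ with sum zero.
\begin{itemize}
\item {\em Balog--Szemer\'edi--Gowers} \cite[Section~2.5]{TV}. If ${\sf E}(A)\geq|A|^{3}/M$, then some $A'\subseteq A$ has $|A'|\geq M^{-\alpha_{0}}|A|$ and $|A'+A'|\leq M^{\alpha_{0}}|A'|$, where $\alpha_{0}$ is an absolute constant.
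\item {\em Polynomial Freiman--Ruzsa} \cite[Theorem~1.2]{GGMT}. If $|A+A|\leq M|A|$, then $A$ is covered by at most $2M^{12}$ cosets of a subspace of size at most $|A|$.
\end{itemize}
Together they give an absolute constant $\alpha_{1}$ such that
\begin{equation}\label{eqPFR}
{\sf E}(A)\geq|A|^{3}/M\quad\Longrightarrow\quad |K|\leq|A|\;\text{ and }\;|A\cap K|\geq M^{-\alpha_{1}}|A|
\end{equation}
for some affine subspace $K$. We write $\widehat{f}(g)=\sum_{u}f(u)(-1)^{u\cdot g}$ and $f(K)=\sum_{u\in K}f(u)$. Norms and convolutions refer to the counting measure.

\begin{lemma}\label{lemFlat}
{\em For each $0<\gamma<1$ there is $\ell\geq 2$ such that the following holds for large $n$. If $m\leq n$, and a distribution $\mu$ on $\F^{m}$ satisfies $\mu(K)\leq2^{-\gamma\,{\rm codim}\,K}$ for all affine subspaces $K$, then}
\[
\sum_{u\,\in\,\F^{m}}|\widehat{\mu}(u)|^{\ell}\;\leq\;2^{\gamma n/2}.
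\]
\end{lemma}
\begin{pf}
Let $j_{0}\geq2$ be an integer, to be fixed at the end, and put $\kappa=2^{n/j_{0}}$. The squared $2$-norm of any distribution on $\F^{m}$ lies in $[2^{-n},1]$. Hence, for some $0\leq j<j_{0}$, the $2^{j}$-fold convolution $\nu$ of $\mu$ satisfies $\|\nu*\nu\|_{2}^{2}\geq\kappa^{-1}\|\nu\|_{2}^{2}$.

Split $\nu$ into its restrictions to the sets $\{2^{-i-1}<\nu\leq2^{-i}\}$, $0\leq i<2n$, and a remainder of mass at most $2^{-n}$. The map $f\mapsto\|f*f\|_{2}^{1/2}$ is a norm, being proportional to $\|\widehat{f}\|_{4}$. So one of the parts, $f$, satisfies
\[
\|f*f\|_{2}^{2}\;\geq\;(2n+1)^{-4}\kappa^{-1}\|\nu\|_{2}^{2}\;\geq\;\kappa^{-2}\|\nu\|_{2}^{2}.
\]
This part is not the remainder, for which Young's inequality gives $\|f*f\|_{2}^{2}\leq2^{-2n}\|\nu\|_{2}^{2}$. Its support is therefore a set $A=\{p/2<\nu\leq p\}$, with $p|A|\leq2$, and
\[
p^{4}|A|^{3}\;\geq\;p^{4}\,{\sf E}(A)\;\geq\;\kappa^{-2}\|\nu\|_{2}^{2}\;\geq\;\kappa^{-2}p^{2}|A|/4 .
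\]
It follows that
\[
{\sf E}(A)\geq\frac{|A|^{3}}{16\kappa^{2}},\qquad p|A|\geq\frac{1}{2\kappa},\qquad \|\nu\|_{2}^{2}\leq\frac{16\kappa^{2}}{|A|}.
\]
By (\ref{eqPFR}), some affine $K$ has $|K|\leq|A|$ and $\nu(K)\geq\frac{p}{2}|A\cap K|\geq\kappa^{-\alpha_{2}}$, with $\alpha_{2}$ absolute. As a mixture of translates of $\mu$, the distribution $\nu$ also satisfies the hypothesis of the lemma. Thus $2^{m}/|K|\leq\kappa^{\alpha_{2}/\gamma}$, and Parseval's identity gives
\[
\sum_{u}|\widehat{\mu}(u)|^{2^{j+1}}\;=\;2^{m}\|\nu\|_{2}^{2}\;\leq\;16\,\kappa^{2+\alpha_{2}/\gamma}.
\]
Take $j_{0}>2(2+\alpha_{2}/\gamma)/\gamma$ and $\ell=2^{j_{0}}$.
\end{pf}

Given $\gamma$, a function $f\geq0$ on $\F^{k}$ and a subspace $V$, call a coset $K$ of $V^{\perp}$ {\em $f$-heavy} if $f(K)>2^{-\gamma n}\|f\|_{1}$. There are at most $2^{\gamma n}$ such cosets.

\begin{lemma}\label{lemColumn}
{\em For each $0<\gamma<1$ there is $\beta>0$ such that the following holds for large $n$ and $k\leq n$. To every nonempty $A\subseteq\F^{k}$ one can assign a subset $B(A)\subseteq A$ and a subspace $V(A)\subseteq\F^{k}$, with}
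\begin{equation}\label{eqSizes}
|V(A)|\;\geq\;|B(A)|\;\geq\;2^{-\gamma n}|A|,
\end{equation}
{\em which have this property. If $0\leq f'\leq f$ and $f'$ vanishes on the $f$-heavy cosets of $V(A)^{\perp}$, then, for $g$ uniform on $B(A)$,}
\[
\Pr\big\{|\widehat{f'}(g)|>2^{-\beta n}\|f\|_{1}\big\}\;\leq\;2^{-\beta n}.
\]
\end{lemma}
\begin{pf}
Choose an affine subspace $K_{0}$ maximizing $|A\cap K_{0}|\,2^{-\gamma\dim K_{0}}$. Let $B(A)=A\cap K_{0}$, and let $V=V(A)$ be the direction of $K_{0}$. Comparison with $\F^{k}$ gives (\ref{eqSizes}). Comparison with the affine subspaces of $K_{0}$ shows that the uniform distribution $\mu$ on $B(A)$, translated into $V$, satisfies the hypothesis of Lemma~\ref{lemFlat} there. Note that $|\widehat{\mu}|$ is constant on the cosets of $V^{\perp}$, which index the characters of $V$.

We may assume $\|f\|_{1}=1$. Then
\begin{align*}
\E\big[\widehat{f'}(g)^{2}\big]\;&=\;\sum_{u,\,u'}f'(u)f'(u')\,\widehat{\mu}(u+u')\\
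&\overset{(a)}{\leq}\;\max_{u}\Big[\sum_{u'}f'(u')\,|\widehat{\mu}(u+u')|^{\ell}\Big]^{1/\ell}
\;\overset{(b)}{\leq}\;\big[2^{-\gamma n}\,2^{\gamma n/2}\big]^{1/\ell},
\end{align*}
where ($a$) is H\"older's inequality with $\|f'\|_{1}\leq1$. Step ($b$) uses Lemma~\ref{lemFlat} and the bound $f'(K)\leq2^{-\gamma n}$ for each coset $K$ of $V^{\perp}$. Apply Markov's inequality with $\beta=\gamma/(6\ell)$.
\end{pf}

\section{\bf Covering by a regular family of generator matrices}

Consider a family ${\cal T}$ of binary $k\times n$ matrices $G$ with columns $g_{1},\ldots,g_{n}$. For a prefix $(g_{1},\ldots,g_{i-1})$ occurring in ${\cal T}$, let $A_{i}=A_{i}(g_{1},\ldots,g_{i-1})$ be the set of columns that can follow it. Call ${\cal T}$ {\em regular}, with {\em profile} $(h_{1},\ldots,h_{n})$, if $|A_{i}|=2^{h_{i}}$ for every such prefix. In this case $\log|{\cal T}|=\sum_{i}h_{i}$. The profile of a regular subfamily is at most $(h_{i})$ in each coordinate.

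\begin{lemma}\label{lemRegular}
{\em For $k\leq n$, every nonempty family ${\cal M}$ of binary $k\times n$ matrices has a regular subfamily of size at least $(2n+2)^{-n}|{\cal M}|$.}
\end{lemma}
\begin{pf}
For $i=n,\ldots,1$, sort the prefixes of length $i-1$ by $\lfloor\log|A_{i}|\rfloor\in\{0,\ldots,k\}$. Keep the class containing the most matrices, and call its value $h_{i}$. Trim each of its sets $A_{i}$ to $2^{h_{i}}$ elements. Only whole subtrees are removed, so the later levels stay regular. The subtrees below the prefixes of length $i$ have equal sizes, so the step loses a factor of at most $2(k+1)$.
\end{pf}

A correlation $\rho$ with the target word in one coordinate costs the rate
\[
I(\rho)\;\triangleq\;1-H\big(\tfrac{1-\rho}{2}\big)\;=\;\sum_{\sigma\,=\,\pm1}\frac{1+\rho\sigma}{2}\log(1+\rho\sigma)\;=\;\frac{1}{\ln2}\sum_{j\,\geq\,1}\frac{\rho^{2j}}{2j(2j-1)}.
\]
The series shows that
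\begin{equation}\label{eqQuad}
I(\omega\rho)\;\leq\;\omega^{2}I(\rho),\qquad 0\leq\omega\leq1.
\end{equation}

The next lemma is the main step. Its hypothesis has the following meaning. Columns that lie in a subspace of dimension $v$ can supply at most $v$ bits of rate. Confining column $i$ to such a subspace costs at least $|h_{i}-v|^{+}$ bits of the size of the family, where $|y|^{+}=\max\{y,0\}$. The choice of the subspace recovers about $v(k-v)$ bits.

\begin{lemma}\label{lemCore}
{\em Let $0<\eta\leq\epsilon<\frac{1}{2}$, let $n$ be large in terms of $\eta$ and $\epsilon$, and let $k\leq n$. Let ${\cal T}$ be regular with profile $(h_{i})$, and let $0\leq\rho_{i}\leq1-\epsilon$. Suppose that for all integers $v\in[\epsilon n/2,\,k]$ and all $F\subseteq\{1,\ldots,n\}$,}
\begin{equation}\label{eqStar}
\sum_{i\,\in\,F}|h_{i}-v|^{+}\;\leq\;v(k-v)+\eta n^{2}\qquad\Longrightarrow\qquad\sum_{i\,\in\,F}I(\rho_{i})\;\leq\;v-\eta n .
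\end{equation}
{\em Then for every ${\bf z}\in\F^{n}$ there are $G\in{\cal T}$ and a random message $U\in\F^{k}$ such that}
\[
\E\big[(-1)^{U\cdot g_{i}+z_{i}}\big]\;\geq\;\rho_{i}-\epsilon\qquad\text{\em whenever }\;h_{i}\geq\epsilon n .
\]
\end{lemma}
\begin{pf}
Set $\tau=\eta/4$, $J=\lceil1/\tau\rceil$ and $\gamma=\tau/J$, and take $\beta$ from Lemma~\ref{lemColumn}. Write
\[
L=\{i:h_{i}\geq\epsilon n\},\qquad \chi_{i}(u)=(-1)^{u\cdot g_{i}+z_{i}},\qquad q=\lceil\sqrt{n}\,\rceil,\qquad \theta=2^{1-\beta n}.
\]

{\em Step 1: weights on the messages.}
For $G\in{\cal T}$, let $\pi_{0}\equiv2^{-k}$. For $i\notin L$, let $\pi_{i}=\pi_{i-1}$. For $i\in L$, let $\Sigma_{i}$ be the union of the $\pi_{i-1}$-heavy cosets of $V(A_{i})^{\perp}$, and put
\[
\pi_{i}(u)\;=\;\pi_{i-1}(u)\cdot{\bf 1}\{u\notin\Sigma_{i}\}\cdot\big(1+\rho_{i}\chi_{i}(u)\big).
\]
Both $\pi_{i-1}$ and $\Sigma_{i}$ depend only on $g_{1},\ldots,g_{i-1}$.

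For $S\subseteq L$ and $\sigma\in\{\pm1\}^{S}$, let $Z_{S,\sigma}=\{u:\chi_{j}(u)=\sigma_{j}\text{ for all }j\in S\}$. Call $G$ {\em balanced} if
\begin{equation}\label{eqBalanced}
\bigg|\sum_{u\,\in\,Z_{S,\sigma}\setminus\Sigma_{i}}\pi_{i-1}(u)\chi_{i}(u)\bigg|\;\leq\;2^{-\beta n}\|\pi_{i-1}\|_{1}
\end{equation}
for all $i\in L$, all $S\subseteq L\cap[1,i-1]$ with $|S|\leq q$, and all $\sigma$.

Draw the columns one after another, with $g_{i}$ uniform on $B(A_{i})$. By Lemma~\ref{lemColumn}, the result is balanced with probability at least $1-n(2n+1)^{q}2^{-\beta n}\geq\frac{1}{2}$. By (\ref{eqSizes}), each matrix has probability at most $2^{\gamma n^{2}}/|{\cal T}|$. Therefore
\begin{equation}\label{eqMany}
\#\{\text{balanced }G\}\;\geq\;2^{-\gamma n^{2}-1}\,|{\cal T}|.
\end{equation}

{\em Step 2: properties of a balanced matrix.}
The case $S=\emptyset$ of (\ref{eqBalanced}) gives $\|\pi_{i}\|_{1}\leq(1+2^{-\beta n})^{n}\leq2$. So the right side of (\ref{eqBalanced}) is at most $\theta$, and
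\begin{equation}\label{eqMass}
\|\pi_{n}\|_{1}\;\geq\;1-n\theta-\sum_{i\,\in\,L}\pi_{i-1}(\Sigma_{i}).
\end{equation}
By induction on $i$, we also have
\begin{equation}\label{eqMarginals}
\pi_{i}(Z_{S,\sigma})\;\leq\;\prod_{j\,\in\,S}\frac{1+\rho_{j}\sigma_{j}}{2}\;+\;i\theta,\qquad S\subseteq L\cap[1,i],\quad|S|\leq q .
\end{equation}
If $i\notin S$, the induction step is immediate from (\ref{eqBalanced}). If $i\in S$, use (\ref{eqBalanced}) for $S\setminus\{i\}$ and the identity ${\bf 1}\{\chi_{i}=\sigma_{i}\}(1+\rho_{i}\chi_{i})=\frac{1+\rho_{i}\sigma_{i}}{2}(1+\sigma_{i}\chi_{i})$.

We claim that, uniformly in $t\leq n$ and $F\subseteq L\cap[1,t]$,
\begin{equation}\label{eqTypical}
\pi_{t}\Big\{u:\;\sum_{i\,\in\,F}\log\big(1+\rho_{i}\chi_{i}(u)\big)>\sum_{i\,\in\,F}I(\rho_{i})+\tau n\Big\}\;\leq\;2^{-\Omega(\sqrt{n})}.
\end{equation}
To see this, put $\Lambda=\log(2/\epsilon)$, $\;\xi_{i}=\frac{1}{\Lambda}\log\frac{1+\rho_{i}\chi_{i}}{\epsilon}\in[0,1]$, and $\xi=\frac{1}{n}\sum_{i\in F}\xi_{i}$. Let $\E_{0}$ treat the $\chi_{i}$ as independent signs with means $\rho_{i}$, and let $m=\E_{0}[\xi]\leq1$. The set in (\ref{eqTypical}) is $\{\xi>m+\tau/\Lambda\}$.

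Each monomial of $\xi^{j}$ is independent of all but at most $j$ terms of $\xi$. Hence $\E_{0}[\xi^{j+1}]\leq(m+j/n)\,\E_{0}[\xi^{j}]$. Also, $\xi^{q}$ is $n^{-q}$ times a sum of at most $n^{q}$ functions with values in $[0,1]$, each depending on at most $q$ signs. Thus (\ref{eqMarginals}) gives
\[
\sum_{u}\pi_{t}(u)\,\xi(u)^{q}\;\leq\;\E_{0}[\xi^{q}]+2^{q}n\theta\;\leq\;(m+q/n)^{q}+2^{q}n\theta .
\]
By Markov's inequality, the left side of (\ref{eqTypical}) is at most $\big(\frac{1+q/n}{1+\tau/\Lambda}\big)^{q}+(2\Lambda/\tau)^{q}n\theta$. This proves the claim.

Suppose some balanced $G$ has $\pi_{i-1}(\Sigma_{i})<n^{-2}$ for all $i\in L$. Then (\ref{eqMass}) and (\ref{eqMarginals}) give $\pi_{n}\{\chi_{i}=\pm1\}=\frac{1\pm\rho_{i}}{2}+O(1/n)$ for all $i\in L$, and $U\sim\pi_{n}/\|\pi_{n}\|_{1}$ proves the lemma. We assume from now on that there is no such $G$, and derive a contradiction.

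{\em Step 3: a common subspace.}
For each balanced $G$, fix $t\in L$ with $\pi_{t-1}(\Sigma_{t})\geq n^{-2}$, and write $\pi=\pi_{t-1}$. A {\em trap of order $j\geq1$} is a subspace $V$, together with a union $\Sigma$ of at most $2^{j\gamma n}$ cosets of $V^{\perp}$, such that
\[
\dim V\;\geq\;\epsilon n/2+(j-1)\tau n,\qquad\qquad\pi(\Sigma)\;\geq\;n^{-2j}.
\]
By (\ref{eqSizes}), the pair $(V(A_{t}),\Sigma_{t})$ is a trap of order $1$. No trap has order above $J$, because $\dim V\leq n$. Assign to $G$ a trap of the highest possible order.

By (\ref{eqMany}) and (\ref{eqGauss}), a single subspace $V$, of some dimension $v\geq\epsilon n/2$, is assigned to at least $2^{-v(k-v)-\gamma n^{2}}|{\cal T}|/(8k+8)$ balanced matrices. Apply Lemma~\ref{lemRegular} to these matrices. It gives a regular family ${\cal T}'$, with continuation sets $A_{i}'$ and profile $h_{i}'\leq h_{i}$, such that
\[
\sum_{i}(h_{i}-h_{i}')\;\leq\;v(k-v)+2\tau n^{2}.
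\]
Let $F=\{i\in L:\;h_{i}'<v+2\tau n\}$. For $i\in F$ we have $|h_{i}-v|^{+}\leq h_{i}-h_{i}'+2\tau n$. So $F$ satisfies the premise of (\ref{eqStar}), and
\begin{equation}\label{eqBudget}
\sum_{i\,\in\,F}I(\rho_{i})\;\leq\;v-4\tau n .
\end{equation}
For the other indices, (\ref{eqSizes}) gives
\begin{equation}\label{eqLarger}
\dim V(A_{i}')\;\geq\;v+\tau n,\qquad i\in L\setminus F .
\end{equation}

{\em Step 4: weights inside the cosets of $V^{\perp}$.}
For $G\in{\cal T}'$ and a coset $K$ of $V^{\perp}$, let $w_{0}^{K}=2^{-k}\,{\bf 1}_{K}$, which has mass $2^{-v}$. For $i\notin L\setminus F$, let $w_{i}^{K}=w_{i-1}^{K}$. For $i\in L\setminus F$, let $\Sigma_{i}^{K}$ be the union of the $w_{i-1}^{K}$-heavy cosets of $V(A_{i}')^{\perp}$, and put
\[
w_{i}^{K}(u)\;=\;w_{i-1}^{K}(u)\cdot{\bf 1}\{u\notin\Sigma_{i}^{K}\}\cdot\big(1+\rho_{i}\chi_{i}(u)\big).
\]
Draw the columns again, now with $g_{i}$ uniform on $B(A_{i}')$. A step at most doubles the mass of $w^{K}$. By Lemma~\ref{lemColumn}, given the past, it multiplies the mass by more than $1+2^{-\beta n}$ with probability at most $2^{-\beta n}$. With $s_{0}=\lceil2/\beta\rceil$, the probability of $s_{0}$ or more such steps is at most $n^{s_{0}}2^{-2n}$. There are at most $2^{n}$ cosets, so some $G\in{\cal T}'$ satisfies
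\begin{equation}\label{eqCosetMass}
\|w_{i}^{K}\|_{1}\;\leq\;2^{\,s_{0}+1-v}\qquad\text{for all $K$ and $i$}.
\end{equation}

{\em Step 5: the contradiction.}
Fix this $G$. It is balanced, and Step~3 has assigned to it an index $t$, a weight $\pi$, and a trap $(V,\Sigma)$ of highest order $j$. For $i\in L\setminus F$, the set $\bigcup_{K\subseteq\Sigma}\Sigma_{i}^{K}$ consists of at most $2^{(j+1)\gamma n}$ cosets of $V(A_{i}')^{\perp}$. Its $\pi$-mass is less than $n^{-2j-2}$, since otherwise (\ref{eqLarger}) would give a trap of order $j+1$.

Remove all these sets from $\Sigma$. Remove also the set in (\ref{eqTypical}), taken for $\pi_{t-1}$ and $F\cap[1,t-1]$. What remains is a set $\Sigma^{*}$ with
\[
\pi(\Sigma^{*})\;\geq\;n^{-2j}-n^{-2j-1}-2^{-\Omega(\sqrt{n})}\;\geq\;\tfrac{1}{2}\,n^{-2J}.
\]
On the other hand,
\begin{align*}
\pi(\Sigma^{*})\;&\leq\;\sum_{u\,\in\,\Sigma^{*}}2^{-k}\prod_{i\,\in\,L,\;i\,<\,t}\big(1+\rho_{i}\chi_{i}(u)\big)\\
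&\overset{(a)}{\leq}\;2^{\,v-3\tau n}\sum_{u\,\in\,\Sigma^{*}}2^{-k}\prod_{i\,\in\,L\setminus F,\;i\,<\,t}\big(1+\rho_{i}\chi_{i}(u)\big)\\
&\overset{(b)}{\leq}\;2^{\,v-3\tau n}\sum_{K\subseteq\Sigma}\|w_{t-1}^{K}\|_{1}\;\;\overset{(c)}{\leq}\;\;2^{\,s_{0}+1-2\tau n}.
\end{align*}
The steps are justified as follows:\newline
($a$) uses (\ref{eqBudget}) and the removal of the set in (\ref{eqTypical});\newline
($b$) holds because a message $u\in\Sigma^{*}\cap K$ lies in no $\Sigma_{i}^{K}$, so its summand equals $w_{t-1}^{K}(u)$;\newline
($c$) uses (\ref{eqCosetMass}) and the bound $2^{J\gamma n}=2^{\tau n}$ on the number of cosets in $\Sigma$.\newline
For large $n$ the two estimates of $\pi(\Sigma^{*})$ are incompatible.
\end{pf}

\section{\bf Lower bound on the encoding failure exponent}

It remains to choose the $\rho_{i}$. Rates proportional to $h_{i}^{2}$ satisfy all the conditions (\ref{eqStar}) at once.

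\begin{lemma}\label{lemDesign}
{\em Let $k/n\rightarrow R\in(0,1)$ and $0<\epsilon<\frac{1}{2}$. There is $\eta\in(0,\epsilon]$ such that the following holds for large $n$. Let $h_{1},\ldots,h_{n}\in[0,k]$ have sum $N$, and let some $k$ of them have sum at least $k^{2}-\eta n^{2}$. If}
\[
I(\rho_{i})\;\leq\;(1-\epsilon)\,h_{i}^{2}/N\qquad\text{\em for all }i,
\]
{\em then (\ref{eqStar}) holds for all $v\in[\epsilon n/2,\,k]$ and all $F$, even with $2\eta n^{2}$ in its premise.}
\end{lemma}
\begin{pf}
Write $\bar{v}=k-v$ and $\zeta=2\eta n^{2}$, and suppose that $\sum_{i\in F}|h_{i}-v|^{+}\leq v\bar{v}+\zeta$. The same sum over all $i$ is at least $k\bar{v}-\zeta$. Hence the sum over $i\notin F$ is at least $\bar{v}^{2}-2\zeta$. Since $\bar{v}h\geq k|h-v|^{+}$ for $0\leq h\leq k$, we obtain
\[
\sum_{i\,\notin\,F}h_{i}\;\geq\;k\big(\bar{v}-\sqrt{2\zeta}\,\big),
\]
the inequality being trivial when $\bar{v}\leq\sqrt{2\zeta}$. Consequently
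\[
\sum_{i\,\in\,F}h_{i}^{2}\;\leq\;v\sum_{i\,\in\,F}h_{i}+k\sum_{i\,\in\,F}|h_{i}-v|^{+}
\;\leq\;vN-vk\big(\bar{v}-\sqrt{2\zeta}\,\big)+k(v\bar{v}+\zeta)
\;\leq\;vN+k^{2}\sqrt{2\zeta}+k\zeta .
\]
For small $\eta$ we have $N\geq k^{2}/2$, and so
\[
\sum_{i\,\in\,F}I(\rho_{i})\;\leq\;(1-\epsilon)v+2\sqrt{2\zeta}+\frac{2\zeta}{k}\;\leq\;v-n\Big(\frac{\epsilon^{2}}{2}-4\sqrt{\eta}-\frac{4\eta n}{k}\Big).
\]
The bracket exceeds $\eta$ if $\eta$ is small in terms of $\epsilon$ and $R$.
\end{pf}

\begin{lemma}\label{lemFamily}
{\em Let $k/n\rightarrow R$, $\;0<R<\lambda\leq1$, $\;0<\epsilon<\frac{1}{2}$, and $\rho^{*}=1-2\delta(R/\lambda)$. For large $n$, let ${\cal F}$ be any family of at least $2^{k(\lambda n-k)}$ binary $[n,k]$ codes. Then there are a code $C\in{\cal F}$, a set of coordinates $L$, and numbers $\omega_{i}\in[0,1]$, such that}
\[
\sum_{i\,\in\,L}\omega_{i}\;\geq\;(\lambda-3\epsilon/R)\,n
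\]
{\em and, for every ${\bf z}\in\F^{n}$, some random codeword ${\bf c}\in C$ satisfies}
\begin{equation}\label{eqCorr}
\E\big[(-1)^{c_{i}+z_{i}}\big]\;\geq\;\omega_{i}\rho^{*}-2\epsilon\qquad\text{\em for all but at most $\epsilon n$ indices }i\in L .
\end{equation}
\end{lemma}
\begin{pf}
Each code has at least $2^{k^{2}-2}$ generator matrices. Apply Lemma~\ref{lemRegular} to all the generator matrices of all the codes in ${\cal F}$. The result is a regular family ${\cal T}$, with profile $(h_{i})$, such that
\[
|{\cal T}|\;\geq\;|{\cal F}|\,2^{\,k^{2}-O(n\log n)},\qquad\qquad N\;=\;\sum_{i}h_{i}\;\geq\;k\lambda n-O(n\log n).
\]
Some code has at least $2^{k^{2}-O(n\log n)}$ of its generator matrices in ${\cal T}$. All of them have the same linear relations among their columns. Let $S_{0}$ be the set of the $k$ indices where a column is independent of the preceding ones. Every other column is determined by the preceding ones, so there are at most $\prod_{i\in S_{0}}2^{h_{i}}$ of these matrices. Therefore $\sum_{i\in S_{0}}h_{i}\geq k^{2}-O(n\log n)$.

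Define
\[
\omega_{i}=\frac{h_{i}}{k}\,\min\Big\{1,\;\frac{k\lambda n}{N}\Big\},\qquad\rho_{i}=(1-\epsilon)\,\omega_{i}\rho^{*},\qquad L=\{i:h_{i}\geq2\epsilon n\}.
\]
The $\omega_{i}$ sum to $\lambda n-O(\log n)$, and $\omega_{i}\leq2\epsilon n/k$ outside $L$. This gives the bound on $\sum_{i\in L}\omega_{i}$. By (\ref{eqQuad}), the identity $I(\rho^{*})=R/\lambda$, and the inequality $\min\{1,y\}^{2}\leq y$,
\[
I(\rho_{i})\;\leq\;(1-\epsilon)^{2}\,\frac{nR}{k}\cdot\frac{h_{i}^{2}}{N}\;\leq\;(1-\epsilon)\,\frac{h_{i}^{2}}{N}.
\]
Thus Lemma~\ref{lemDesign} applies.

Suppose that for every $G\in{\cal T}$ there is a word ${\bf z}$ for which no random codeword satisfies (\ref{eqCorr}). One word ${\bf z}$ then serves a fraction at least $2^{-n}$ of ${\cal T}$. By Lemma~\ref{lemRegular}, it serves a regular subfamily whose profile $\tilde{h}_{i}\leq h_{i}$ has $\sum_{i}(h_{i}-\tilde{h}_{i})=O(n\log n)$. The spare $\eta n^{2}$ in Lemma~\ref{lemDesign} shows that this profile satisfies (\ref{eqStar}). Moreover, $\tilde{h}_{i}\geq\epsilon n$ for all but $O(\log n)$ indices in $L$. Lemma~\ref{lemCore} now gives a matrix $G$ of the subfamily and a random codeword ${\bf c}=UG$ satisfying (\ref{eqCorr}), which is a contradiction.
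\end{pf}

\begin{thm}\label{thmLower}
{\em Let $C$ be a uniform $[n,k]$ code, for any $k$ with $k/n\rightarrow R$. If $0<R<\lambda\leq1$ and $\Phi(R,\lambda)<D$, then for large $n$}
\[
P_{f}\;\leq\;2^{-kn(1-\lambda)}.
\]
\end{thm}
\begin{pf}
Suppose that at least $2^{k(\lambda n-k)}$ codes have $d^{*}(C)>D$, and let $C$ be the one among them given by Lemma~\ref{lemFamily}. For any ${\bf x}$ and ${\bf b}$, choose ${\bf z}$ so that $z_{i}+b_{i}$ minimizes $d(x_{i},\cdot)$. The function $\varphi$ is convex, nonincreasing and Lipschitz on $[-1,1]$, and $\varphi(0)\leq\bar{d}$. At every index where (\ref{eqCorr}) holds,
\[
\E\big[d(x_{i},\,c_{i}+b_{i})\big]\;\leq\;\varphi(\omega_{i}\rho^{*})+O(\epsilon)\;\leq\;\bar{d}-\omega_{i}\big[\bar{d}-\Delta(R/\lambda)\big]+O(\epsilon).
\]
At the other indices the distortion is at most $\bar{d}$. Summation gives $d^{*}(C)\leq\Phi(R,\lambda)+O(\epsilon)$, with a constant depending only on $R$ and $d$. For small $\epsilon$ this is less than $D$, a contradiction. So fewer than $2^{k(\lambda n-k)}$ codes have $d^{*}(C)>D$, and the result follows from (\ref{eqSandwich}) and (\ref{eqGauss}).
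\end{pf}

\section{\bf Derivation of the exponents}\label{SFinal}

{\em Proof of Theorem~\ref{thmMain}:}
Let $\lambda$ tend to $\lambda(R,D)$ from below in Theorem~\ref{thmUpper} and from above in Theorem~\ref{thmLower}. The second step is not needed if $\lambda(R,D)=1$. For $D<\Delta(R)$, use Theorem~\ref{thmUpper} with $\lambda=1$. For $D\geq\Phi(R,R)$, use (\ref{eqInfoSet}) and $k\geq nR$. \hfill$\Box$

\medskip
{\em Proof of Theorem~\ref{thmGen}:}
A matrix of rank $j$ is specified by its row space and a linear map of $\F^{k}$ onto that space. So rank $j$ has probability $2^{-(k-j)(n-j)+O(1)}$, and given the rank, $C$ is a uniform $[n,j]$ code.

Let $(r,\lambda)$ be feasible in (\ref{eqGen}). Multiplying both coordinates by $1-\epsilon$ replaces $\Phi$ by $(1-\epsilon)\Phi+\epsilon\bar{d}>D$. By continuity, $(r,\lambda)$ is therefore a limit of pairs $(r',\lambda')$ with $0<r'<\min\{R,\lambda'\}$ and $\Phi(r',\lambda')>D$. Theorem~\ref{thmUpper}, applied to rank $\lceil nr'\rceil$, shows that the upper limit of $-n^{-2}\log P_{f}$ is at most $E_{\rm gen}(R,D)$.

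Conversely, let $j_{n}$ be the rank that contributes most to $P_{f}$. Take a subsequence that attains the lower limit and has $j_{n}/n\rightarrow r$. If $r=0$, the rank alone gives the exponent $R$, which is the value of the objective at the feasible point $(0,0)$. If $r>0$, then $\Phi(r,r)\geq D$ by (\ref{eqInfoSet}), since $P_{f}>0$. Let $\lambda$ be the largest value for which $(r,\lambda)$ is feasible. Theorem~\ref{thmLower}, applied at all larger values of $\lambda$, shows that the lower limit is at least $(R-r)(1-r)+r(1-\lambda)$. If $\lambda=1$, the rank alone gives this bound. \hfill$\Box$

\medskip
{\em Proof of Theorem~\ref{thmCount}:}
For Hamming distortion, $nd^{*}(C)$ is the covering radius. Part (a) thus follows from Theorem~\ref{thmMain}, (\ref{eqSandwich}) and (\ref{eqGauss}).

For part (b), write $\Psi(\lambda)=\lambda\delta(R/\lambda)+(1-\lambda)/2$, for $R<\lambda\leq1$. By the converse to the rate-distortion theorem, a code supported on the first $n'=\lceil\lambda n\rceil$ coordinates has average distortion at least $n'\delta(k/n')+(n-n')/2$. If $\Psi(\lambda)>D$, this exceeds $nD$ for large $n$. There are at least $2^{k(n'-k)}$ such codes.

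Now let $\Psi(\lambda)<D$, and take $C$ and $L$ from Lemma~\ref{lemFamily}, applied to any family of at least $2^{k(\lambda n-k)}$ codes. By (\ref{eqCorr}), for every ${\bf z}$ some codeword differs from it in at most $\frac{1}{2}|L|-\frac{1}{2}\lambda\rho^{*}n+O(\epsilon n)$ coordinates of $L$. Choose this codeword as a function of the restriction of ${\bf z}$ to $L$. For uniform ${\bf z}$, each other coordinate then contributes $\frac{1}{2}$ on average. The average distortion of $C$ is at most $n\Psi(\lambda)+O(\epsilon n)$, which is less than $nD$ for small $\epsilon$. So fewer than $2^{k(\lambda n-k)}$ codes have average distortion above $nD$. Let $\lambda$ tend to the solution of $\Psi(\lambda)=D$ in both bounds. If the solution is $1$, the upper bound is (\ref{eqGauss}). \hfill$\Box$

\medskip
{\em Proof of Corollary~\ref{corChannel}:}
The transmitted word ${\bf X}$ is uniform and independent of $C$. Hence the input-output pair $({\bf X},{\bf Y})$ is a word of the source $Q\circ P$, independent of $C$. Let $C'$ be a uniformly chosen hyperplane of $C$. The set ${\bf X}+(C\setminus C')$ consists of competing codewords. Given $({\bf X},{\bf Y})$, it is uniform among the affine subspaces of dimension $k-1$ that avoid ${\bf X}$. These are at least half of all the affine subspaces of that dimension.

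Correct decoding implies encoding failure for this set. Thus $P_{c}\leq2P_{f}$, with $P_{f}$ taken at dimension $k-1$, and Theorem~\ref{thmLower} gives the bound.

Correct decoding also requires the minimum distance of $C$ to exceed $nD/\bar{d}$. The asymptotic Plotkin bound limits that distance to $n(1-R)/2+o(n)$. So $P_{c}=0$ for large $n$ if $D/\bar{d}>(1-R)/2$. \hfill$\Box$

\end{document}
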